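\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\title{An elementary proof of the power series recursion for certain Markov-modulated reflected random walks in the quarter plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider a stable Markov-modulated random walk in the quarter plane, describing two queues that share a server in proportions $w$ and $1-w$ and are served in only one state of a finite environment. Dimitriou took as given an expansion of the stationary generating functions in powers of $w$, and found a recursion for its coefficients. We give an elementary proof of his theorem for the general model. Once the states without service are eliminated, the kernel equation becomes the fixed point equation of a contraction, and a single substitution gives the recursion. Rouch\'e's theorem, the implicit function theorem and L'H\^opital's rule are not needed. As a supplement, we prove that the expansion converges on $|x|\le r<1$, $|y|\le1$ when $w$ is below an explicit threshold depending on $r$.
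\end{abstract}

\section{Introduction}
The purpose of this note is to simplify the proof of the main result of Dimitriou \cite[Theorem 1]{D}. That result concerns a Markov process $Z(t)=(X_1(t),X_2(t),J(t))$ with a level $(X_1,X_2)\in\mathbb Z_+^2$ and a phase $J\in\{0,1,\ldots,N\}$. The level can make arbitrarily large upward jumps in every phase. A coordinate can decrease only in phase $0$, and only by one unit.

The standard example is a network of two queues with batch arrivals, routing and several kinds of breakdown, in which phase $0$ is the working state. While both queues hold jobs, they receive fractions $w$ and $1-w$ of the service capacity. A queue that is the only one with jobs receives all of it. For a stable system, the theorem gives the coefficients of the stationary probability generating functions (pgfs) in powers of $w$.

\subsection{Related work}
The analysis of coupled processors through boundary value problems goes back to Fayolle and Iasnogorodski \cite{FI}. Walraevens, van Leeuwaarden and Boxma \cite{WLB} introduced the power series approximation (PSA) in the sharing parameter, for a discrete-time model without modulation. Dimitriou adapted it to a retrial system \cite{Dret}, to a tandem queue with breakdowns \cite{Dtan}, and then to the present model \cite{D}. These works equate powers of the parameter and solve the resulting equations by substituting a zero of the kernel. For the tandem queue, analyticity in the parameter is addressed in \cite[Appendix C]{Dtan}, following \cite{WLB}, through the implicit function theorem in Banach spaces. In \cite{D} the expansion is taken as given.

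The proof in \cite{D} is the only one we know for this model. It locates the zero of the kernel by two applications of Rouch\'e's theorem. These are written out for $|x|=1$, $x\ne1$, in the case with no transitions between non-zero phases. The implicit function theorem is then invoked for the analyticity of the zero. The probability of the empty state is found by applying L'H\^opital's rule along a second implicitly defined curve.

The ideas we use are classical. The substitution of a zero of the kernel is the same as in \cite{WLB,D}. Absorbing interruptions into an uninterrupted model goes back at least to Gaver \cite{Ga}; here it amounts to censoring a Markov chain. The fixed point equation for the zero is that of Kendall's branching description of a busy period \cite{Ke}; see \cite{BCPM} for its use in the kernel method. Flow balance is used for the retrial models in \cite{Dret} and \cite[Section 7]{D}. Geometric series for perturbed stationary distributions appear in \cite{Sc}.

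\subsection{Contribution}
\paragraph{Fundamental contribution} The simplification comes from one observation: eliminating the non-zero phases produces a power series with \emph{non-negative coefficients}. The whole environment therefore acts as one more stream of batch arrivals. For a stable system the proof then has three short steps.
\begin{enumerate}
\item Two linear equations, expressing flow balance at the two queues, give the probability of the empty state and show that it does not depend on $w$. They replace the auxiliary curve and L'H\^opital's rule.
\item The kernel is a multiple of $y-\Phi(x,y)$ for a pgf $\Phi$, and the same two equations show that $\Phi$ is a contraction in $y$. This replaces both Rouch\'e arguments and the implicit function theorem. It treats all $|x|\le1$ and all irreducible phase processes at once.
\item We substitute the zero once, before expanding in $w$. The result is an exact identity $\Pi_0=V+w\mathcal K\Pi_0$, from which the recursion is read off.
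\end{enumerate}

\paragraph{Applications} The contraction computes the zero of the kernel at a geometric rate. The exact identity bounds the truncation error of the PSA, and so proves that the expansion exists for small $w$, with a threshold depending on $x$. This holds for $|x|,|y|\le1$, except possibly at certain points $x\neq1$ of the unit circle that arise for periodic jumps (Theorem \ref{th:conv} and Remark \ref{rem:per}).

\medskip
Section \ref{sec:mod} defines the model, and Section \ref{sec:fun} derives the scalar functional equation and the stability condition. The main theorem is stated and proved in Section \ref{sec:psa}, and Section \ref{sec:con} concludes. Appendix \ref{app} proves the supplementary error bound.

\section{Model description}\label{sec:mod}
Fix $w\in(0,1)$. The indices $i,j$ range over $\mathbb Z_+$. The process $Z$ has three kinds of transition.
\begin{enumerate}
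\item In phase $k$, the level jumps by $(i,j)\ne(0,0)$ at rate $q_{i,j}(k)$.
\item The phase changes from $k$ to $l\ne k$ at rate $\theta_{k,l}$. At that instant the level makes a jump in $\mathbb Z_+^2$ with pgf $A_{k,l}(x,y)$.
\item In phase $0$, the level also jumps by $(-1,j)$ at rate $\phi_1q^{(1)}_{-1,j}$, and by $(i,-1)$ at rate $\phi_2q^{(2)}_{i,-1}$. The shares of capacity are
\[
(\phi_1,\phi_2)=\begin{cases}(w,1-w),&X_1>0,\ X_2>0,\\
(1_{\{X_1>0\}},1_{\{X_2>0\}}),&\text{otherwise.}\end{cases}
\]
\end{enumerate}
Only the shares depend on $w$. We use the following standing assumptions, which are explicit or implicit in \cite{D}.
\begin{itemize}
\item[(A1)] The total rates are finite and the phase process is irreducible.
\item[(A2)] The walk is two-dimensional: starting from $(0,0,0)$, each of $X_1$ and $X_2$ can become positive.
\item[(A3)] The system is stable: $(0,0,0)$ is positive recurrent.
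\end{itemize}
Remark \ref{rem:stab} shows that (A3) does not depend on $w$. Expectations refer to the stationary distribution on the class of $(0,0,0)$.

\section{The functional equations}\label{sec:fun}
For $|x|,|y|\le1$, $0\le k\le N$ and $n=1,2$, put
\[
\Pi_k(x,y)=E[x^{X_1}y^{X_2};J=k],\qquad U_n(x,y)=E[\phi_nx^{X_1}y^{X_2};J=0].
\]
Write $\pi_0=\Pi_0(0,0)>0$ and $p=\Pi_0(1,1)$. The number $p=P(J=0)$ is determined by the phase process, so it does not depend on $w$. By the definition of the shares,
\begin{equation}\label{shares}
U_1+U_2=\Pi_0-\pi_0,\qquad
U_1(x,y)=w[\Pi_0(x,y)-\Pi_0(0,y)]+(1-w)[\Pi_0(x,0)-\pi_0].
\end{equation}
Set
\begin{gather*}
a=\sum_jq^{(1)}_{-1,j}(1-x^{-1}y^j),\qquad b=\sum_iq^{(2)}_{i,-1}(1-x^iy^{-1}),\\
D_k=\sum_{i,j}q_{i,j}(k)(1-x^iy^j)+\sum_{l\ne k}\theta_{k,l}.
\end{gather*}
Multiply the balance equation at $(i,j,k)$ by $x^iy^j$ and sum over $i,j$. The rates are bounded, so the sums converge absolutely. For $xy\ne0$ we obtain
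\begin{align}
D_0\Pi_0+aU_1+bU_2&=\sum_{l\ne0}\theta_{l,0}A_{l,0}\Pi_l,\label{bal0}\\
D_k\Pi_k&=\sum_{l\ne k}\theta_{l,k}A_{l,k}\Pi_l,\qquad k=1,\ldots,N,\label{balk}
\end{align}
and \eqref{balk} also holds for $xy=0$. Let $\mathbf L$ be the $N\times N$ matrix with $L_{kk}=D_k$ and $L_{kl}=-\theta_{k,l}A_{k,l}$ for $k\neq l$. Let $\mathbf E$ be the row vector $(\theta_{0,k}A_{0,k})_{k=1}^N$. Then \eqref{balk} says that $(\Pi_1,\ldots,\Pi_N)\mathbf L=\Pi_0\mathbf E$.

\begin{lemma}\label{lem:phase}
The matrix $\mathbf L$ is invertible for $|x|,|y|\le1$. The functions $(F_{0,1},\ldots,F_{0,N})=\mathbf E\mathbf L^{-1}$ are power series with non-negative summable coefficients, and
\begin{equation}\label{scalar}
\Pi_k=F_{0,k}\Pi_0\quad(k\geq1),\qquad c\,\Pi_0+aU_1+bU_2=0.
\end{equation}
Here $c=\sum_{(i,j)\ne(0,0)}c_{i,j}(1-x^iy^j)$, where the $c_{i,j}$ are non-negative, summable, not all zero, and independent of $w$.
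\end{lemma}
\begin{proof}
For a large constant $d$, the entries of $\mathbf M=\mathbf I-\mathbf L/d$ have non-negative coefficients. The matrix $\mathbf M(1,1)$ is the transition matrix of the uniformised phase process killed on reaching $0$, so $\sum_n\mathbf M(1,1)^n$ is finite by (A1). Hence $\mathbf L^{-1}=d^{-1}\sum_{n\ge0}\mathbf M^n$ has non-negative summable coefficients. The same is then true of the $F_{0,k}$ and of
\[
H=\sum_{k=1}^NF_{0,k}\,\theta_{k,0}A_{k,0}.
\]
Equations \eqref{bal0} and \eqref{balk} give \eqref{scalar} with $c=D_0-H$. Taking $x=y=1$ in \eqref{scalar} shows that $c(1,1)=0$. Thus $c$ has the stated form, with $c_{i,j}=q_{i,j}(0)+[x^iy^j]H$.

The series for $H$ sums over the excursions of the phase away from $0$. So $c_{i,j}$ is the rate at which the level gains $(i,j)$ through a jump of the first kind in phase $0$ or through one whole excursion. If all $c_{i,j}$ were zero, the level could not leave the origin, contrary to (A2).
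\end{proof}

\subsection{Stability condition}
Define the rates of arrival, service and transfer by
\begin{align*}
\lambda_1&=\sum_{i,j}i\,c_{i,j},&\nu_1&=\sum_jq^{(1)}_{-1,j},&\mu_{12}&=\sum_jj\,q^{(1)}_{-1,j},\\
\lambda_2&=\sum_{i,j}j\,c_{i,j},&\nu_2&=\sum_iq^{(2)}_{i,-1},&\mu_{21}&=\sum_ii\,q^{(2)}_{i,-1}.
\end{align*}
Assumptions (A2) and (A3) force $\nu_1,\nu_2>0$. Put
\[
\Lambda=\lambda_1(\nu_2+\mu_{12})+\lambda_2(\nu_1+\mu_{21}),\qquad\Delta=\nu_1\nu_2-\mu_{12}\mu_{21}.
\]

\begin{lemma}\label{lem:flow}
These quantities are finite, and $\lambda_1+\mu_{21}>0$, $\lambda_2<\nu_2$ and $\Delta>0$. Moreover,
\begin{equation}\label{empty}
\pi_0=p\,(1-\Lambda/\Delta),
\end{equation}
which does not depend on $w$.
\end{lemma}
\begin{proof}
Let $u_n=U_n(1,1)$, so that $u_1+u_2=p-\pi_0$. Both $u_n$ are positive by (A2), because a non-empty queue stays non-empty until the phase is $0$. In the last equation of \eqref{scalar}, set $y=1$, divide by $1-x$ and let $x\uparrow1$. Then do the same with the variables exchanged. Monotone convergence gives
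\[
\nu_1u_1=\lambda_1p+\mu_{21}u_2,\qquad\nu_2u_2=\lambda_2p+\mu_{12}u_1.
\]
So all the rates are finite. The first equation gives $\lambda_1+\mu_{21}>0$. The second gives $\lambda_2<\nu_2$, since $u_2<p$. Adding them with weights $\nu_2+\mu_{12}$ and $\nu_1+\mu_{21}$ gives $\Delta(p-\pi_0)=\Lambda p>0$, which proves the rest.
\end{proof}

\begin{remark}\label{rem:stab}
The stability condition (14) of \cite{D} says that the right side of \eqref{empty} is positive. Indeed, the limit in that condition is $1+c'/a'$, with derivatives taken at $(1,1)$ in the direction $(\nu_2+\mu_{12},\nu_1+\mu_{21})$, and there $c'=-\Lambda$ and $a'=\Delta$.

Conversely, $\Lambda<\Delta$ implies (A3) for every $w$. Observe the level only while $J=0$. Then $(\nu_2+\mu_{12})X_1+(\nu_1+\mu_{21})X_2$ has drift $\Lambda-\Delta<0$ away from the origin, and finite drift $\Lambda$ at the origin. By Foster's criterion \cite{Fo}, a non-negative function with these two properties makes the mean return time finite. It remains finite when the excursions of the phase are put back, since they start at a constant rate and have finite mean length.
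\end{remark}

\section{The power series approximations in $w$}\label{sec:psa}
Define
\[
G=y(b+c),\qquad G_{10}=y(b-a),\qquad G_{00}=ya.
\]
The functions with these names in \cite{D} carry an extra common factor $T=1/H$. That factor has no zeros and cancels from the formulas of Theorem \ref{th:main}, so we omit it. Eliminating $U_2$ between \eqref{shares} and \eqref{scalar} gives
\begin{equation}\label{kernel}
G\,\Pi_0=G_{10}\,(U_1+\pi_0)+G_{00}\,\pi_0,\qquad0<|x|\le1,\ |y|\le1,
\end{equation}
where the case $y=0$ follows by continuity. As in \cite{D}, let $V_m^{(k)}$ denote the coefficients of the expansion at $w=0$,
\begin{equation}\label{exp}
\Pi_k(x,y)=\sum_{m\ge0}V_m^{(k)}(x,y)\,w^m,\qquad k=0,\ldots,N.
\end{equation}

\begin{theorem}[{\cite[Theorem 1]{D}}]\label{th:main}
Assume \textup{(A1)--(A3)}. For every $|x|\le1$, the function $G(x,\cdot)$ has exactly one zero $Y(x)$ in $|y|\le1$. Moreover $V_0^{(0)}(0,0)=p(1-\Lambda/\Delta)$, and wherever the expansions \eqref{exp} involved hold for small $w$,
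\begin{align}
V_0^{(0)}(x,y)&=\frac{G_{00}(x,y)G_{10}(x,Y(x))-G_{00}(x,Y(x))G_{10}(x,y)}{G(x,y)\,G_{10}(x,Y(x))}\,V_0^{(0)}(0,0),\label{r0}\\
V_m^{(0)}(x,y)&=\frac{G_{10}(x,y)}{G(x,y)}\,Q_{m-1}(x,y),\qquad m\ge1,\label{rm}\\
V_m^{(k)}(x,y)&=F_{0,k}(x,y)\,V_m^{(0)}(x,y),\qquad m\ge0,\ k=1,\ldots,N,\label{rk}
\end{align}
where
\[
Q_m(x,y)=V_m^{(0)}(x,y)-V_m^{(0)}(x,Y(x))-V_m^{(0)}(0,y)+V_m^{(0)}(0,Y(x)).
\]
\end{theorem}

Formulas \eqref{r0} and \eqref{rm} are meant for $x\ne0$ and $y\ne Y(x)$, with \eqref{r0} read as a limit if $G_{10}(x,Y(x))=0$. As usual, they determine continuous coefficients at the remaining points. The existence and regularity of the coefficients, which \cite{D} takes as given, are the subject of Theorem \ref{th:conv}.

\begin{proof}
\emph{The zero.} Let $\kappa=\nu_2+\sum c_{i,j}$. Then $G=\kappa(y-\Phi)$, where
\[
\Phi(x,y)=\frac1\kappa\Big(\sum_iq^{(2)}_{i,-1}x^i+\sum_{i,j}c_{i,j}x^iy^{j+1}\Big)
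\]
is a pgf. For $|x|\le1$, the map $\Phi(x,\cdot)$ sends the closed unit disc into itself. Since $|y^n-z^n|\le n|y-z|$ on that disc,
\begin{equation}\label{contr}
|\Phi(x,y)-\Phi(x,z)|\le\Big(1-\frac{\nu_2-\lambda_2}{\kappa}\Big)|y-z|.
\end{equation}
By Lemma \ref{lem:flow} this is a contraction, so it has exactly one fixed point $Y(x)$. The iterates starting from $0$ converge uniformly in $x$. Hence $Y$ is continuous for $|x|\le1$ and analytic for $|x|<1$. Its zeros in $|x|<1$ are isolated, because $Y(1)=1$. Also $|Y(x)|\le\Phi(|x|,1)<1$ for $|x|<1$, because $\lambda_1+\mu_{21}>0$.

\smallskip
\emph{The substitution.} Write $Y=Y(x)$ and put $y=Y$ in \eqref{kernel}:
\begin{equation}\label{sub}
G_{10}(x,Y)\,[U_1(x,Y)+\pi_0]=-G_{00}(x,Y)\,\pi_0.
\end{equation}
If $G_{10}$ vanishes at $(x,Y)$, then so does $G_{00}$, and hence so does $yc=G-G_{10}-G_{00}$. But $\operatorname{Re}c>0$ when $|x|,|y|<1$. Therefore $G_{10}(x,Y)\ne0$ on the dense set where $0<|x|<1$ and $Y\ne0$. Whenever $G_{10}(x,Y)\ne0$, equations \eqref{sub} and \eqref{shares} give
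\[
U_1(x,y)+\pi_0=-\frac{G_{00}(x,Y)}{G_{10}(x,Y)}\,\pi_0+w\,[\Pi_0(x,y)-\Pi_0(x,Y)-\Pi_0(0,y)+\Pi_0(0,Y)].
\]
Insert this in \eqref{kernel} and divide by $G$. We obtain
\begin{equation}\label{fixed}
\Pi_0=V+w\,\mathcal K\Pi_0,\qquad0<w<1,
\end{equation}
where $V$ is the right side of \eqref{r0} with $\pi_0$ in place of $V_0^{(0)}(0,0)$, and
\[
\mathcal Kf(x,y)=\frac{G_{10}(x,y)}{G(x,y)}\,[f(x,y)-f(x,Y)-f(0,y)+f(0,Y)].
\]
Both $\Pi_0$ and $\mathcal K\Pi_0$ are continuous where $x\ne0$ and $y\ne Y(x)$. So $V$ extends continuously to all such points, and \eqref{fixed} holds there.

\smallskip
\emph{The coefficients.} By Lemmas \ref{lem:phase} and \ref{lem:flow}, none of $\pi_0$, $V$, $\mathcal K$ and $F_{0,k}$ depends on $w$. In particular $V_0^{(0)}(0,0)=\pi_0$. Comparing powers of $w$ in \eqref{fixed} gives \eqref{r0} and \eqref{rm}. Doing so in $\Pi_k=F_{0,k}\Pi_0$ gives \eqref{rk}.
\end{proof}

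\subsection{Truncation error}
The proof of the main theorem is complete. Iterating \eqref{fixed} also justifies the expansion itself. Note that $G(r,1)=\kappa(1-\Phi(r,1))>0$ for $0<r<1$.

\begin{theorem}\label{th:conv}
Assume \textup{(A1)--(A3)}, and define $V_m^{(k)}$ by \eqref{r0}--\eqref{rk}, starting from the constant $\pi_0$.
\begin{enumerate}
\item[(i)] Let $0<r<1$. Each $V_m^{(k)}$ extends to a function that is continuous on $|x|\le r$, $|y|\le1$ and analytic in the interior. On this set, for all $w\in(0,1)$ and $M\ge1$,
\begin{equation}\label{err}
\sum_{k=0}^N\Big|\Pi_k(x,y)-\sum_{m=0}^{M-1}V_m^{(k)}(x,y)w^m\Big|\le(C_rw)^M,\qquad C_r=\frac{8(\nu_1+\nu_2)}{r\,G(r,1)}.
\end{equation}
\item[(ii)] Let $|x|=1$, and suppose that $|Y(x)|<1$ or $x=1$. Then each $V_m^{(k)}(x,\cdot)$ extends continuously to $|y|\le1$, and \eqref{err} holds there with $C_r$ replaced by a finite constant depending on $x$.
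\end{enumerate}
In both cases \eqref{exp} holds when $w$ is smaller than the reciprocal of the constant.
\end{theorem}
The proof is given in Appendix \ref{app}.

\begin{remark}\label{rem:per}
Suppose that $|x|=|Y(x)|=1$. Then $Y(x)=\Phi(x,Y(x))$ is an average of points of the unit circle, which must all coincide. So $x^iY(x)^j=1$ whenever $c_{i,j}>0$. If $c_{1,0}>0$, for example, this forces $x=1$, and Theorem \ref{th:conv} covers every point with $|x|,|y|\le1$. On the other hand, if all upward jumps of $X_1$ are even, then $Y(-1)=1$. The strict inequality $|Y(x)|<1$ stated in \cite[Appendix A]{D} for $|x|=1$, $x\ne1$ thus needs an aperiodicity condition. Our proof of Theorem \ref{th:main} does not use that inequality.
\end{remark}

\section{Conclusion}\label{sec:con}
Seen from phase $0$, the environment only adds batch arrivals. For a stable system this reduces the PSA recursion of \cite{D} to two flow balance equations, one contraction and one substitution. The resulting identity \eqref{fixed} holds for all $w\in(0,1)$. Convergence of the series is proved for small $w$, at the points listed in Theorem \ref{th:conv}. We make no claim about convergence on the whole interval $(0,1)$, or about the differentiated series for the moments.

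\appendix
\section{Proof of Theorem \ref{th:conv}}\label{app}
(i) Let $\mathcal B$ be the space of functions that are continuous on $|x|\le r$, $|y|\le1$ and analytic in the interior, with the supremum norm. We show that $\mathcal K$ maps $\mathcal B$ into itself with norm at most $C_r$. Taking $z=Y(x)$ in \eqref{contr} gives
\begin{equation}\label{lower}
|G(x,y)|\ge(\nu_2-\lambda_2)\,|y-Y(x)|,\qquad|x|,|y|\le1.
\end{equation}
Let $f\in\mathcal B$. Then $g(x,y)=[f(x,y)-f(0,y)]/x$ and $xG_{10}(x,y)$ belong to $\mathcal B$, and
\[
\mathcal Kf(x,y)=xG_{10}(x,y)\,\frac{g(x,y)-g(x,Y(x))}{G(x,y)}.
\]
For fixed $|x|\le r$ we have $|Y(x)|<1$, and the singularity at $y=Y(x)$ is removable by \eqref{lower}. For $|y|=1$, the expression is jointly continuous and is analytic in $x$. The maximum principle and Cauchy's formula in $y$ carry these two properties over to $|y|\le1$. Thus $\mathcal Kf\in\mathcal B$.

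The norm of $\mathcal Kf$ is attained where $|x|=r$ and $|y|=1$. At such points
\[
|G_{10}|\le|a|+|b|\le\frac{2(\nu_1+\nu_2)}r,\qquad|G|\ge\kappa(1-\Phi(r,1))=G(r,1).
\]
The bracket in the definition of $\mathcal K$ has modulus at most $4\|f\|$, so $\|\mathcal Kf\|\le C_r\|f\|$.

Since $\Pi_0\in\mathcal B$, identity \eqref{fixed} shows that $V$ extends to an element of $\mathcal B$. Hence so does $V_m^{(0)}=\mathcal K^mV$. Iterating \eqref{fixed} gives
\begin{equation}\label{rem}
\Pi_0-\sum_{m=0}^{M-1}w^m\mathcal K^mV=w^M\mathcal K^M\Pi_0.
\end{equation}
The right side has norm at most $p(C_rw)^M$. The error in phase $k\geq1$ is $F_{0,k}$ times the error in phase $0$. By Lemma \ref{lem:phase},
\[
1+\sum_{k=1}^N|F_{0,k}(x,y)|\le1+\sum_{k=1}^NF_{0,k}(1,1)=\frac1p,
\]
and \eqref{err} follows.

\medskip
(ii) Fix $x$, and let $\beta$ be the supremum of $|G_{10}(x,y)/G(x,y)|$ over $|y|=1$, $y\ne Y(x)$. If $|Y(x)|<1$, then $\beta$ is finite by \eqref{lower}. If $x=1$, then $|G_{10}(1,y)|\le(\nu_2+\mu_{12})|y-1|$. In that case \eqref{lower} bounds the quotient for all $|y|\le1$, $y\ne1$.

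Suppose that $f(x,\cdot)$ and $f(0,\cdot)$ are continuous on $|y|\le1$ and analytic inside. Then so is $\mathcal Kf(x,\cdot)$. Indeed, if $|Y(x)|<1$ the singularity is removable as before. If $x=1$, the bounded quotient multiplies a bracket that tends to $0$ as $y\to1$. With supremum norms over $|y|\le1$, the maximum principle gives
\[
\|\mathcal Kf(x,\cdot)\|\le2\beta\,\big(\|f(x,\cdot)\|+\|f(0,\cdot)\|\big).
\]
Part (i) gives $\|\mathcal K^M\Pi_0(0,\cdot)\|\le p\,C_{1/2}^M$. By induction, $\|\mathcal K^M\Pi_0(x,\cdot)\|\le p\,C^M$ with $C=\max(4\beta,C_{1/2})$. The claims now follow from \eqref{fixed} and \eqref{rem}, as in part (i). \qed

\end{document}
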